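\documentclass{amsart}

\usepackage{hyperref}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\title{The Gaussian Kernel Resolves Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernels that depend only on pairwise distances are widely held to be unable to separate clusters that cross each other. For this reason, spectral methods for subspace and manifold clustering build their affinities from fitted flats, tangent spaces or angles. In this paper we show that the limitation belongs to the leading eigenvectors and not to the kernel. We consider any finite union of smooth closed manifolds of equal dimension that meet nontangentially. We prove that a typical band of consecutive eigenvectors of the ordinary normalized Gaussian kernel, taken deep in the spectrum, splits asymptotically into Laplace eigenfunctions of the individual manifolds. For curves of incommensurable lengths, almost every such eigenvector concentrates on one curve. This yields a consistent clustering algorithm that uses a single band and runs in time linear in the number of points. We also prove a splitting theorem for unions of subspaces and the kernel induced by the uniform measure on the Grassmannian.
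\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering embeds a dataset by eigenvectors of a kernel matrix and then groups the embedded points~\cite{NJW}. With the Gaussian kernel, the method is well understood as long as the clusters stay apart.

Many datasets are modeled instead by subspaces or manifolds that cross. Near a crossing, points of different clusters are as close as points of the same cluster. The usual conclusion is that a kernel which sees only distances cannot tell the clusters apart. Wang and Lerman~\cite{WL} draw this conclusion explicitly. They attach a kernel to every measure on the Grassmannian and prove that the uniform measure gives a function of the distance. They discard this kernel, together with the shift-invariant ones, as unable to detect linear structure, and fit local flats instead.

We show that the eigenvectors of these kernels do separate crossing clusters. The leading eigenvectors are glued together along the intersections, but the eigenvectors with small eigenvalues behave as if the intersections were absent.

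\subsection{Related Works}

Eigenvectors of a fixed kernel are known to separate mixture components that overlap little~\cite{SBY,SWY}. In high dimension, concentration of measure lets pairwise methods separate subspaces of small affinity~\cite{HB} or components with sufficiently different covariances~\cite{CSV}. These results do not cover two curves crossing in the plane.

The guarantees we know for crossing manifolds change the affinity. They use multiway flatness~\cite{CL,ACL}, local principal components~\cite{ALZ}, or paths with angle constraints~\cite{GHL}. Arias-Castro, Lerman and Zhang~\cite{ALZ} present the resolution of intersections as the feature that distinguishes their method from spectral methods based on distances. For the unmodified Gaussian graph Laplacian, Belkin et al.~\cite{BQWZ} described the singular pointwise behavior near an intersection.

Several ingredients of our approach have precedents. Cheng and Mishne~\cite{CM} looked deep into the spectrum to detect small clusters and outliers. Kumar and Sarovar~\cite{KS} recovered geodesics of a manifold by propagating waves with a graph Laplacian. Entries of a spectral projector serve as affinities in~\cite{SLH,CK}. In the proofs, measuring a perturbation in trace norm is borrowed from scattering theory~\cite[Chapter~X]{Kato}, and averaging over the position of a spectral cut is a device of Connes~\cite{Connes}.

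\subsection{Contributions of This Paper}

First, we prove that deep spectral bands of the normalized Gaussian kernel split according to the manifolds (Theorem~\ref{thm:band}). The curvatures, the smooth densities and the nonzero crossing angles are arbitrary. Second, we show that one such band suffices for consistent clustering (Theorem~\ref{thm:cluster}). To our knowledge, this is the first guarantee that eigenvectors of a distance kernel resolve intersections of manifolds of fixed dimension. Third, we prove that the very kernel discarded in~\cite{WL} splits every arrangement of uniformly sampled subspaces of equal dimension, at every fixed bandwidth (Theorem~\ref{thm:subspace}).

These results concern what the standard kernels are able to detect. Our error bound for manifolds decays only logarithmically, and we do not claim better rates than methods that estimate tangent spaces.

\subsection{Organization of This Paper}

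Section~\ref{sec:kernel} introduces the data model and the kernels. Section~\ref{sec:alg} explains why the leading eigenvectors fail and describes the band spectral clustering (BSC) algorithm. Section~\ref{sec:theory} states the main results. All proofs are in the appendices.

\section{Kernels}\label{sec:kernel}

\subsection{The Model and Two Distance Kernels}

Let $M_1,\ldots,M_K\subset\R^d$, $K\geq2$, be smooth, compact, connected, embedded manifolds without boundary, all of dimension $l\geq1$. Let $M$ be their disjoint union, so that each point of $M$ carries a hidden label. The data $x_1,\ldots,x_n$ are independent samples from a probability measure $d\nu=p\,d\vol$, where $p$ is smooth and positive on each $M_k$. For $x\in M_k$, let $\delta(x)$ be the Euclidean distance from $x$ to $\bigcup_{j\neq k}M_j$. We assume the following throughout.

\begin{assumption}\label{as:volume}
There is $C_0$ such that $\vol\{x\in M:\delta(x)\leq s\}\leq C_0s$ for all $s>0$.
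\end{assumption}

This holds whenever the tangent spaces of $M_j$ and $M_k$ differ at each common point. Indeed, near such a point some smooth function vanishes on $M_j$ and has nonzero derivative along $M_k$. The constants $c,C>0$ below may change from line to line. Unless stated otherwise, they depend only on the manifolds and on $p$.

\paragraph{\bf Example I}
Let $g(x,y)=\exp(-|x-y|^2/2\sigma^2)$ and $\deg(x)=\int g(x,y)\,d\nu(y)$. The normalized Gaussian kernel is
\[
t(x,y)=\frac{g(x,y)}{\sqrt{\deg(x)\deg(y)}}.
\]
Its integral operator $T$ on $L^2(\nu)$ has eigenvalues $1=\lambda_1\geq\lambda_2\geq\cdots>0$ and an orthonormal basis of eigenfunctions $u_1,u_2,\ldots$. In statements about $T$, we assume that $\sigma$ is below a constant depending on the model.

\paragraph{\bf Example II}
For a unit vector $x$ and a linear subspace $L$, let $f(x,L)=\exp(-\dist(x,L)^2/\sigma^2)$. Let $\mu$ be the uniform measure on the subspaces of dimension $q$, where $0<q<d$. The uniform subspace kernel is
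\begin{equation}\label{eq:subker}
k(x,y)=\int f(x,L)f(y,L)\,d\mu(L).
\end{equation}
It depends only on $|x-y|$ by~\cite[Lemma~3.1]{WL}.

\subsection{Interpretation by Waves}

On a flat, the normalized Gaussian kernel multiplies a plane wave of frequency $\omega$ by $e^{-\sigma^2\omega^2/2}$. We therefore call $\sigma^{-1}\sqrt{2\log(1/\lambda)}$ the \emph{frequency} of an eigenvalue $\lambda$, and we write $\xi_a$ for the frequency of $\lambda_a$. The usual analysis of spectral clustering concerns frequencies far below $1/\sigma$. We work at frequencies $\Omega/\sigma$ with $\Omega$ large.

The following heuristic motivates this choice. If $x$ lies on a flat $L$ and $\pi$ is the projection onto $L$, then
\begin{equation}\label{eq:factor}
g(y,x)=e^{-\dist(y,L)^2/2\sigma^2}\,g(\pi y,x).
\end{equation}
Thus a wave on $L$ affects another cluster only within distance about $\sigma$ of $L$, and only in proportion to its own eigenvalue. On the other hand, the eigenvalue changes by a constant factor when the frequency changes by $1/(\sigma\Omega)$. A wave packet built from comparable eigenvalues therefore has length at least of order $\sigma\Omega$. For large $\Omega$ it is much longer than the crossing and should pass through undisturbed.

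\subsection{Randomized Approximation}

Let $\psi(x)=\sqrt{2/D}\,[\cos(w_s^Tx+\theta_s)]_{s=1}^D$, with independent $w_s\sim N(0,\sigma^{-2}\mb I)$ and $\theta_s$ uniform on $[0,2\pi]$. By~\cite{RR,SS}, for $0<\eta\leq1$,
\begin{equation}\label{eq:rff}
\Pb\Big[\sup_{x,y\in M}|\psi(x)^T\psi(y)-g(x,y)|>\eta\Big]\leq C(\sigma\eta)^{-2}e^{-cD\eta^2}.
\end{equation}
As in~\cite{WL}, let $\hat W_{ij}=\psi(x_i)^T\psi(x_j)$, let $\hat{\mb D}$ be the diagonal matrix of its row sums, and let $\hat{\mb L}=\hat{\mb D}^{-1/2}\hat{\mb W}\hat{\mb D}^{-1/2}$. The eigenvectors of $\hat{\mb L}$ are obtained from its $n\times D$ factor.

\section{Band Spectral Clustering}\label{sec:alg}

\subsection{The Leading Eigenvectors}

Ordinary spectral clustering relies on the cluster indicators being close to the span of the leading functions $u_a/\sqrt{\deg}$. The next lemma records the familiar obstruction at a crossing.

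\begin{lemma}\label{lm:top}
Suppose that $M_1\cap M_2$ contains a smooth submanifold of dimension $l-1$. For each $N$ there is $c_N>0$ such that, for all sufficiently small $\sigma$, the $L^2(\nu)$ distance from $1_{M_1}$ to the span of $\{u_a/\sqrt{\deg}\}_{a\leq N}$ is at least $c_N$.
\end{lemma}

\subsection{Choice of the Band}

A band is specified by a depth $\Omega$ and a width $B$ with
\begin{equation}\label{eq:range}
2\leq\Omega\leq\sqrt{\tfrac15\log(1/\sigma)},\qquad 0<B\leq\Omega .
\end{equation}
We set
\[
\omega_*=\Omega/\sigma,\qquad \Gamma=1/(\sigma\Omega),\qquad \lambda_*=e^{-\Omega^2/2}\geq\sigma^{1/10},
\]
and draw $\omega$ uniformly from $[\omega_*,\omega_*+\Gamma]$. The \emph{band projector} $Q_\omega$ is the operator on $L^2(\nu)$ with kernel
\[
Q_\omega(x,y)=\sum_{a:\ \xi_a\in[\omega,\omega+B)}u_a(x)u_a(y).
\]

\subsection{The BSC Algorithm}

The algorithm keeps one band of eigenvectors and discards all others. It then runs landmark spectral clustering with the clipped entries of the band projector as features. It does not need to know $l$.

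\begin{algorithm}[H]
\caption{Band spectral clustering (BSC)}
\begin{algorithmic}
\REQUIRE Data $x_1,\ldots,x_n$, number of clusters $K$, bandwidth $\sigma\leq e^{-20}$, number of features $D\leq n$.
\ENSURE A partition of the data into $K$ groups.
\STATE \textbf{Steps}:
\STATE $\bullet$ Set $\Omega=\sqrt{\frac15\log(1/\sigma)}$ and $B=\log\Omega$, and draw $\omega$ as above.
\STATE $\bullet$ Find the orthonormal eigenvectors $\hat u_1,\ldots,\hat u_R$ of $\hat{\mb L}$ with frequency in $[\omega,\omega+B)$. Write $\hat Q_{ij}=n\sum_a\hat u_a(i)\hat u_a(j)$.
\STATE $\bullet$ Compute $F_{is}=\min\{1,|\hat Q_{is}|/\sqrt R\}$ for $i\leq n$ and $s\leq D$.
\STATE $\bullet$ With $\hat{\mb A}=\mb F\mb F^T/D$, compute $\hat d_i=\max\{B^{-2},\frac1n\sum_j\hat A_{ij}\}$.
\STATE $\bullet$ Form the matrix of the top $K$ left singular vectors of $\mathrm{diag}(\hat d)^{-1/2}\mb F$.
\RETURN The labels given by a constant-factor $K$-means approximation on its normalized rows.
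\end{algorithmic}
\end{algorithm}

If a step is undefined, the algorithm returns arbitrary labels. No $n\times n$ matrix has to be formed, and the cost is $O(nD(d+D))$ plus one call of $K$-means in $\R^K$.

\section{Theoretical Analysis}\label{sec:theory}

The analysis has two parts. We show that a band does not link different manifolds, and that it does link points of the same manifold at distances independent of $\sigma$. We write $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms.

\subsection{Convergence of Bands}

Let $\Delta$ be the Laplace--Beltrami operator of the disjoint union $M$. Let $e_b$ be an orthonormal basis of $L^2(\vol)$ with $-\Delta e_b=\omega_b^2e_b$, where $0\leq\omega_1\leq\omega_2\leq\cdots$ and each $e_b$ is supported on one manifold. The ideal band projector on $L^2(\nu)$ is
\[
Q^0_\omega(x,y)=\sum_{b:\ \omega_b\in[\omega,\omega+B)}\frac{e_b(x)e_b(y)}{\sqrt{p(x)p(y)}}.
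\]
It vanishes when $x$ and $y$ have different labels.

We identify $L^2(\nu)$ with $L^2(\vol)$ through multiplication by $\sqrt p$. Let $G$ be the operator on $L^2(\vol)$ with kernel $(2\pi\sigma^2)^{-l/2}g$, and let $J$ be multiplication by $\sqrt{(Gp)/p}$. Then $T=J^{-1}GJ^{-1}$. We compare $T$ with the heat operator $S=e^{\sigma^2\Delta/2}$, whose eigenvalues are $\mu_b=e^{-\sigma^2\omega_b^2/2}$.

The Davis--Kahan theorem does not help here. The bands have no useful spectral gaps, and a crossing keeps $\|T-S\|$ of order one. The main idea is that a crossing is nevertheless a small perturbation in trace norm, once it is restricted to high frequencies.

\begin{lemma}\label{lm:trace}
Let $\chi$ be the projector onto the span of the $e_b$ with $\omega_b\in[\omega_*,\omega_*+2\Gamma]$. Under~\eqref{eq:range},
\[
\|(TJ-JS)\chi\|_1\leq C\,\Omega^{-1/2}\lambda_*\,\omega_*^{l-1}.
\]
\end{lemma}

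Averaging over the position of the band turns this estimate into our main theorem.

\begin{theorem}\label{thm:band}
Under~\eqref{eq:range},
\[
\E_\omega\|Q_\omega-Q^0_\omega\|_{\HS}^2\leq C\,\frac{\log\Omega}{\sqrt\Omega}\;\omega_*^{l-1}.
\]
\end{theorem}

For comparison, Lemma~\ref{lm:link} below gives $\|Q_\omega^0\|_{\HS}^2\geq c\,\omega_*^{l-1}$ once $B$ exceeds a constant. Any prescribed relative error is thus reached at an eigenvalue level $\lambda_*$ that does not depend on $\sigma$. For curves, the theorem describes individual eigenfunctions.

\begin{corollary}\label{cor:curves}
Let $l=1$ and suppose that the ratio of the lengths of any two curves is irrational. Let $\Omega\to\infty$ and $\sigma\to0$ subject to~\eqref{eq:range}. Then the average of $\max_k\int_{M_k}u_a^2\,d\nu$ over all $a$ with $\xi_a\in[\omega_*+1,\omega_*+\Gamma]$ tends to $1$.
\end{corollary}

\subsection{Consistency of BSC}

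The Gaussian kernel has range $\sigma$. The next lemma shows that its ideal bands have a range of order one. This makes each manifold well connected in the second stage of BSC.

\begin{lemma}\label{lm:link}
There are constants $r_1,B_0,c>0$ with the following property. Suppose that~\eqref{eq:range} holds and $B\geq B_0$. For every $\omega\in[\omega_*,\omega_*+\Gamma]$ and $x\in M$, we have $Q_\omega^0(x,y)^2\geq c\,\omega_*^{l-1}$ on at least $4/5$ of the volume of the geodesic ball of radius $r_1$ about $x$.
\end{lemma}

The band can be estimated with a number of features that is independent of $n$.

\begin{lemma}\label{lm:sample}
Suppose that~\eqref{eq:range} holds and $n\geq D\geq\sigma^{-10l-7}$. With probability at least $1-C\sigma^{4/5}$ over $\omega$, the data and the features, $R=\rank Q_\omega$ and $\max_{i,j}|\hat Q_{ij}-Q_\omega(x_i,x_j)|\leq C\sigma$.
\end{lemma}

These two lemmas and Theorem~\ref{thm:band} give the following guarantee.

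\begin{theorem}\label{thm:cluster}
If $n\geq D\geq\sigma^{-10l-7}$, then the expected fraction of points mislabeled by BSC, up to a permutation of the labels, is at most $C(\log(1/\sigma))^{-1/5}$.
\end{theorem}

\subsection{The Uniform Subspace Kernel}

Let $L_1,\ldots,L_K$ be distinct linear subspaces of dimension $q=l+1$, and let $M_k$ be the unit sphere of $L_k$. These spheres meet nontangentially, so the results above apply. If the points are uniform on each sphere, the bandwidth does not even have to shrink.

Let $\nu=\sum_kw_k\nu_k$, where $w_k>0$ and $\nu_k$ is the uniform probability measure on $M_k$. Let $W$ be the integral operator of the kernel~\eqref{eq:subker} on $L^2(\nu)$. On a single space $L^2(\nu_k)$, this kernel multiplies spherical harmonics of even degree $m$ by a number $\Lambda_m$, which decreases strictly with $m$. Let $Q_m$ be the spectral projector of $W$ for $(\Lambda_{m+2},\Lambda_m]$. Let $Q_m^0$ be the projector onto the functions whose restriction to each $M_k$ is a spherical harmonic of degree $m$.

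\begin{theorem}\label{thm:subspace}
For every arrangement, all weights and every $\sigma>0$, there is $C$ such that for all $N\geq1$,
\[
\sum_{m\leq N,\ m\text{ even}}\|Q_m-Q_m^0\|_{\HS}^2\leq\frac{C}{\sqrt N}\sum_{m\leq N,\ m\text{ even}}\|Q_m^0\|_{\HS}^2 .
\]
\end{theorem}

For example, let $q=2$ and $m>0$. Then $Q_m^0(x,y)$ equals $2w_k^{-1}\cos(m\angle(x,y))$ if $x,y\in M_k$, and it vanishes across clusters. A typical band therefore maps $K$ crossing great circles, up to a small mean square error, to $K$ circles in mutually orthogonal planes.

\section{Conclusion}

We have shown that the standard distance kernels resolve intersections in the deep part of their spectrum. Typical bands there split according to the underlying manifolds or subspaces, and one band of the Gaussian kernel yields consistent clustering in linear time. Our analysis treats noiseless data and equal dimensions, and its constants are not intended for practical use. It remains open whether the splitting for curved manifolds persists when $\Omega$ is a power of $1/\sigma$, which could give polynomial rates.

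\appendix

\section{Known Facts}

We write $r=r(x,y)$ for the geodesic distance between two points of the same manifold.

\smallskip\noindent\textbf{(F1)} For $x,y$ on the same manifold,
\[
|S(x,y)-G(x,y)|\leq C\sigma^{2-l}e^{-cr^2/\sigma^2}+C\sigma^2.
\]
This follows from the heat kernel expansion~\cite[Chapter~3]{Ros}, whose leading coefficient is $1+O(r^2)$, together with $|x-y|\geq cr$ and $|x-y|^2=r^2+O(r^4)$. In particular, on that manifold $S(x,\cdot)$ has $L^2$ norm at most $C\sigma^{-l/2}$, and $(S-G)(x,\cdot)$ has $L^2$ norm at most $C\sigma^{2-l/2}$.

\smallskip\noindent\textbf{(F2)} For all $x$ and $s\geq0$, $\sum_{\omega_b\in[s,s+1]}e_b(x)^2\leq C(1+s)^{l-1}$~\cite{Hor}.

\smallskip\noindent\textbf{(F3)} Let $\phi$ be an even Schwartz function whose Fourier transform is supported in $[-s,s]$. Then the kernel of $\phi(\sqrt{-\Delta})$ vanishes for $r>s$, by finite propagation speed~\cite{Sog2}.

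\smallskip\noindent\textbf{(F4)} Fix a sufficiently small $r_0>0$. Fix a real even Schwartz function $\rho$ whose Fourier transform equals $1$ on $[-r_0,r_0]$ and is supported in $[-2r_0,2r_0]$. As $s\to\infty$, uniformly for $r$ in compact subsets of $(0,r_0]$,
\[
\sum_b\rho(\omega_b-s)e_b(x)e_b(y)=s^{\frac{l-1}2}\Big[H(x,y)\cos\Big(sr-\frac{(l-1)\pi}4\Big)+O(1/s)\Big],
\]
where $H(x,y)\geq c\,r^{-(l-1)/2}$ on $0<r\leq r_0$. This is the standard leading term given by the Hadamard parametrix and stationary phase; see~\cite[Section~5.1]{Sog1} and~\cite{Sog2}.

\smallskip\noindent\textbf{(F5)} Let $A,A'$ be positive semidefinite Hilbert--Schmidt operators. The $\ell_2$ distance between their decreasingly ordered eigenvalues is at most $\|A-A'\|_{\HS}$~\cite{BE}. For Lipschitz $\phi$, we have $\|\phi(A)-\phi(A')\|_{\HS}\leq\mathrm{Lip}(\phi)\|A-A'\|_{\HS}$, as one sees by expanding in the two eigenbases. Finally, orthogonal projectors of finite rank satisfy
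\begin{equation}\label{eq:rank}
\|Q-Q^0\|_{\HS}^2=\rank Q-\rank Q^0+2\|(I-Q)Q^0\|_{\HS}^2.
\end{equation}

\section{Proof of Lemma~\ref{lm:top}}

Let $Pv(x)=\int g(x,y)v(y)\,d\nu(y)/\deg(x)$. This Markov operator has eigenfunctions $u_a/\sqrt{\deg}$. It is self-adjoint for the probability measure $\tilde\nu$ proportional to $\deg\cdot\,\nu$, which satisfies $c\nu\leq\tilde\nu\leq C\nu$. Norms below refer to $\tilde\nu$, and constants may depend on $N$.

A Lipschitz function $\phi$ on $\R^d$ satisfies $\langle\phi,(I-P)\phi\rangle\leq C\sigma^2\mathrm{Lip}(\phi)^2$. Testing on a fixed $N$-dimensional space of such functions gives $\lambda_N\geq1-C\sigma^2$. Every $u$ in the span under consideration is therefore of the form $Pv$, with $\|v\|^2-\|Pv\|^2\leq C\sigma^2\|u\|^2$.

In particular, $u$ is the restriction of one smooth function on $\R^d$. Its gradient is $\sigma^{-2}\mathrm{Cov}(y,v(y))$, where $y$ is one step of the chain from $x$. For $x\in M$ we have $\E|y-x|^2\leq C\sigma^2$, so the Cauchy--Schwarz inequality gives
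\[
\int|\nabla u|^2d\tilde\nu\leq C\sigma^{-2}\big(\|v\|^2-\|Pv\|^2\big)\leq C\|u\|^2.
\]
Suppose that $\|u-1_{M_1}\|=\epsilon\leq1$, and let $\Sigma$ be a compact piece of the common submanifold with positive measure. Apply the trace inequality $\|h\|_{L^2(\Sigma)}^2\leq C\|h\|_{L^2}\|h\|_{H^1}$ to $u-1$ on $M_1$ and to $u$ on $M_2$. It gives $\int_\Sigma((u-1)^2+u^2)\leq C\epsilon$. The integrand is at least $1/2$, so $\epsilon\geq c$. \qed

\section{Proof of Lemma~\ref{lm:trace}}

\emph{Step 1: the normalization.}
Write $\delta_j(y)=\dist(y,M_j)$ and $\gamma(y)=e^{-\delta(y)^2/4\sigma^2}$. Assumption~\ref{as:volume} gives $\int\gamma^2\leq C\sigma$. Let $y\in M_k$. By (F1), the contribution of $M_k$ to $Gp(y)$ is $Sp(y)+O(\sigma^2)=p(y)+O(\sigma^2)$. The other manifolds contribute between $0$ and $C\gamma(y)$. Hence
\begin{equation}\label{eq:J}
c\leq J\leq C,\qquad |J-1|\leq C(\sigma^2+\gamma).
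\end{equation}
The squared $L^2$ norm of $G(y,\cdot)$ on the other manifolds is at most $C\sigma^{-l}\gamma(y)^2$. With (F1) and~\eqref{eq:J}, this gives a bound that we will need later:
\begin{equation}\label{eq:HS}
\|T-S\|_{\HS}^2\leq C\sigma^{1-l}.
\end{equation}

\emph{Step 2: the curved form of~\eqref{eq:factor}.}
Let $y\in M_k$ and $j\neq k$. Let $\pi_jy$ be a nearest point to $y$ on $M_j$, chosen measurably. We claim that
\begin{equation}\label{eq:cross}
\big\|G(y,\cdot)-e^{-\delta_j(y)^2/2\sigma^2}S(\pi_jy,\cdot)\big\|_{L^2(M_j)}\leq C\sigma^{1-l/2}\gamma(y).
\end{equation}
Put $z=\pi_jy$. The vector $y-z$ is normal to $M_j$ at $z$, so $|\langle y-z,x-z\rangle|\leq C\delta_j|x-z|^2$ for all $x\in M_j$. Therefore
\[
|y-x|^2=\delta_j^2+(1+\vartheta)|z-x|^2,\qquad|\vartheta|\leq C\delta_j.
\]
If $C\delta_j\leq1/2$, we use $|e^{-(1+\vartheta)s}-e^{-s}|\leq|\vartheta|se^{-s/2}$ and then (F1). They bound the left side of~\eqref{eq:cross} by $C(\delta_j+\sigma^2)\sigma^{-l/2}e^{-\delta_j^2/2\sigma^2}$, which suffices. Otherwise $\delta_j\geq c$, and both terms are at most $C\sigma^{-l}e^{-\delta_j^2/2\sigma^2}$, which also suffices.

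We have $TJ-JS=J^{-1}G-JS$. By~\eqref{eq:J} we can write $J^{-1}-J=h_0+O(\sigma^2)$ with $|h_0|\leq C\gamma$. For continuous $v$ and $y\in M_k$, define
\[
Xv(y)=h_0(y)v(y)+\sum_{j\neq k}J(y)^{-1}e^{-\delta_j(y)^2/2\sigma^2}v(\pi_jy).
\]
Then (F1) and~\eqref{eq:cross} show that $TJ-JS=XS+Z$, where $\|Z\|_{\HS}\leq C\sigma^{(3-l)/2}$. By (F2), the kernel of $\chi$ satisfies $\chi(x,x)\leq C\Gamma\omega_*^{l-1}$. Since $\sigma^{-1}\leq\omega_*$,
\[
\|Z\chi\|_1\leq\|Z\|_{\HS}\|\chi\|_{\HS}\leq C\sigma^{1/2}\Omega^{-1/2}\omega_*^{l-1}.
\]
This is within the required bound because $\sigma^{1/2}\leq\lambda_*$.

\emph{Step 3: the main term.}
Let $U_m=\{\delta\leq m\sigma\}$, so that $\vol U_m\leq C_0m\sigma$. Split the first term of $X$ according to $\delta(y)/\sigma\in[m-1,m)$, and the other terms according to $\delta_j(y)/\sigma\in[m-1,m)$. This gives $X=\sum_{m\geq1}X_m$. Each $X_m$ is a sum of at most $K+1$ operators $v\mapsto h(y)v(z(y))$, where $|h|\leq Ce^{-(m-1)^2/4}$. Whenever $h(y)\neq0$, both $y$ and $z(y)$ lie in $U_m$, because $\delta(\pi_jy)\leq\delta_j(y)$.

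Fix an even Schwartz function $\beta\geq0$ with $\beta\geq1$ on $[-1,1]$ and with Fourier transform supported in $[-1,1]$. Set
\[
V=\beta(\sigma\sqrt{-\Delta}-\Omega)+\beta(\sigma\sqrt{-\Delta}+\Omega).
\]
By (F3), the kernel of $V$ vanishes for $r>\sigma$. Thus $X_mV=X_mV1_{U_{m+1}}$. On the range of $\chi$ we have $0\leq\sigma\sqrt{-\Delta}-\Omega\leq2/\Omega\leq1$, so there $V\geq1$ and $S\leq\lambda_*$. It follows that
\[
X_mS\chi=(X_mV)\,(1_{U_{m+1}}\chi)\,(V^{-1}S\chi),\qquad\|V^{-1}S\chi\|\leq\lambda_*.
\]
By (F2) and the decay of $\beta$, we have $\|V(z,\cdot)\|_{L^2}^2\leq C\sigma^{-1}\omega_*^{l-1}$ for every $z$. Hence
\begin{align*}
\|X_mV\|_{\HS}^2&\leq Cm\,e^{-(m-1)^2/2}\,\omega_*^{l-1},\\
\|1_{U_{m+1}}\chi\|_{\HS}^2&\leq Cm\sigma\Gamma\omega_*^{l-1}=Cm\,\Omega^{-1}\omega_*^{l-1}.
\end{align*}
We conclude that $\|X_mS\chi\|_1\leq Cm\,e^{-(m-1)^2/4}\,\Omega^{-1/2}\lambda_*\omega_*^{l-1}$. Summing over $m$ proves the lemma. \qed

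\section{Proofs of Theorem~\ref{thm:band} and Corollary~\ref{cor:curves}}

We first compare eigenvalues with frequencies. Suppose that one of two eigenvalues has frequency in $[\omega_*,\omega_*+2\Gamma]$, and hence lies in $[e^{-3}\lambda_*,\lambda_*]$. For $\eta\leq e^{-4}$,
\begin{equation}\label{eq:compare}
\text{eigenvalues within }\eta\lambda_*\text{ have frequencies within }C\eta\Gamma.
\end{equation}
Indeed, their logarithms differ by at most $C\eta$, while their frequencies $\xi,\xi'$ satisfy $\frac{\sigma^2}2|\xi^2-\xi'^2|\geq|\xi-\xi'|/(2\Gamma)$.

\emph{Step 1: the band nearly contains the ideal band.}
Let $Y=J\chi$ and $Y_{ab}=\langle u_a,Ye_b\rangle$. Let $E=TY-YS$, which is the operator of Lemma~\ref{lm:trace}. The derivative of $e^{i\tau T}Ye^{-i\tau S}$ in $\tau$ is $ie^{i\tau T}Ee^{-i\tau S}$. Therefore $e^{i\tau T}Ye^{-i\tau S}-Y$ has trace norm at most $|\tau|\|E\|_1$. Its operator norm is at most $2\|J\|$. Since $\|A\|_{\HS}^2\leq\|A\|\|A\|_1$,
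\[
\sum_{a,b}|e^{i\tau(\lambda_a-\mu_b)}-1|^2\,Y_{ab}^2\leq C|\tau|\,\|E\|_1.
\]
The average of $|e^{i\tau z}-1|^2$ over $\tau\in[0,2/h]$ is at least $1$ when $|z|\geq h$. Thus the pairs with $|\lambda_a-\mu_b|\geq h$ contribute at most $C\|E\|_1/h$ to $\sum Y_{ab}^2$. The whole sum is $\|Y\|_{\HS}^2\leq C\Gamma\omega_*^{l-1}$. For $0<s\leq B$, we take $h=cs\lambda_*/\Gamma$ and apply~\eqref{eq:compare} and Lemma~\ref{lm:trace}. This yields
\[
\sum_{|\xi_a-\omega_b|\geq s}Y_{ab}^2\leq C\Gamma\omega_*^{l-1}\min\Big\{1,\frac1{s\sqrt\Omega}\Big\}.
\]
The random band contains $\omega_b$ but not $\xi_a$ with probability at most $\min\{B,|\xi_a-\omega_b|\}/\Gamma$. Also $\chi Q^0_\omega=Q^0_\omega$, since $B\leq\Gamma$. Consequently
\[
\E\|(I-Q_\omega)JQ_\omega^0\|_{\HS}^2\leq C\omega_*^{l-1}\int_0^B\min\Big\{1,\frac1{s\sqrt\Omega}\Big\}\,ds\leq C\frac{\log\Omega}{\sqrt\Omega}\,\omega_*^{l-1}.
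\]
By~\eqref{eq:J} and (F2), $\|(J-I)Q_\omega^0\|_{\HS}^2\leq C\sigma\Omega\,\omega_*^{l-1}$. Since $\sigma\leq e^{-5\Omega^2}$, the last displayed bound also holds with $J$ removed.

\emph{Step 2: the band contains little else.}
By~\eqref{eq:HS} and (F5), the number of indices $a$ with $|\lambda_a-\mu_a|>\sigma^{1/4}\lambda_*$ is at most
\[
C\sigma^{1-l}\sigma^{-1/2}\lambda_*^{-2}\leq C\sigma^{-7/10}\omega_*^{l-1}.
\]
For the remaining indices,~\eqref{eq:compare} gives $|\xi_a-\omega_a|\leq C\sigma^{-3/4}$ whenever either frequency lies in $[\omega_*,\omega_*+2\Gamma]$. Using (F2) at the two ends of the range, we obtain
\begin{align*}
\E[\rank Q_\omega-\rank Q^0_\omega]
&\leq\frac B\Gamma\,\#\{a:\xi_a\in[\omega_*,\omega_*+\Gamma+B]\}\\
&\qquad-\frac B\Gamma\,\#\{b:\omega_b\in[\omega_*+B,\omega_*+\Gamma]\}\\
&\leq C\frac B\Gamma\,\sigma^{-3/4}\omega_*^{l-1}\leq C\sigma^{1/4}\Omega^2\omega_*^{l-1}.
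\end{align*}
This is at most $C\Omega^{-1/2}\omega_*^{l-1}$. Theorem~\ref{thm:band} now follows from~\eqref{eq:rank}. \qed

\smallskip
\emph{Proof of the corollary.}
A closed curve of length $\ell_k$ has Laplace frequencies in $(2\pi/\ell_k)\mathbb Z$, each of multiplicity at most two. Fix $B\leq1$ smaller than every $2\pi/\ell_k$, and put $\epsilon_a=1-\max_k\int_{M_k}u_a^2\,d\nu$.

If the ideal band involves at most one curve, the sum of $\epsilon_a$ over the band is at most $\|(I-Q^0_\omega)Q_\omega\|_{\HS}^2\leq\|Q_\omega-Q_\omega^0\|_{\HS}^2$. Otherwise, the sum is at most $\rank Q_\omega\leq2K+\|Q_\omega-Q_\omega^0\|_{\HS}^2$. The second case has probability at most $CB^2+o(1)$, by unique ergodicity of the flows $\omega\mapsto(\omega\ell_j,\omega\ell_k)$ modulo $2\pi$. Theorem~\ref{thm:band} thus gives
\[
\frac B\Gamma\sum_{\xi_a\in[\omega_*+1,\,\omega_*+\Gamma]}\epsilon_a\leq CB^2+o(1).
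\]
By the matching in Step~2, this sum has at least $c\Gamma$ terms. The limit superior of their average is therefore at most $CB$, and $B$ is arbitrarily small. \qed

\section{Proof of Lemma~\ref{lm:link}}

Since $p$ is bounded above and below, we may work with kernels relative to $\vol$. Take $\rho$ from (F4) and let $\phi(u)=\int_\omega^{\omega+B}\rho(u-s)\,ds$. Let $\tilde Q$ be the kernel of $\phi(\sqrt{-\Delta})$. Because $\int\rho=1$, the function $\phi-1_{[\omega,\omega+B)}$ decays rapidly away from the two endpoints, uniformly in $B$. By (F2),
\begin{equation}\label{eq:row}
\|Q_\omega^0(x,\cdot)-\tilde Q(x,\cdot)\|_{L^2}^2\leq C\omega^{l-1}\quad\text{for every }x.
\end{equation}
For $B\geq1$, integrating (F4) over $s$ gives
\[
\frac{\tilde Q(x,y)}{\omega^{(l-1)/2}}=\frac{2H(x,y)}r\sin\frac{Br}2\,\cos\Big(\Big(\omega+\frac B2\Big)r-\frac{(l-1)\pi}4\Big)+O\Big(\frac{B^2}\omega\Big).
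\]

Let $r_1\leq\min\{r_0,1\}$ be small and put $B_0=1/r_1$. For $y$ uniform in the ball of radius $r_1$ about $x$, the ratio $r/r_1$ has density at most $2l$. Hence there is $c_0>0$, depending only on $l$, such that $r/r_1$ and the absolute values of the sine and the cosine all exceed $c_0$ on $9/10$ of the ball. Moreover $B^2/\omega\leq\sigma\Omega$ tends to zero. On this part of the ball, for small $\sigma$,
\[
|\tilde Q(x,y)|\geq c_1\omega^{(l-1)/2}r_1^{-(l+1)/2},
\]
with $c_1$ independent of $r_1$. By~\eqref{eq:row}, $|Q_\omega^0-\tilde Q|$ exceeds half of this value on a set of volume at most $Cr_1^{l+1}$. That is at most a fraction $Cr_1$ of the ball. We fix $r_1$ so that $Cr_1\leq1/10$. \qed

\section{Proof of Lemma~\ref{lm:sample}}

We have $\deg\geq c\sigma^l$ on $M$, and so $t\leq C\sigma^{-l}$. Let $\mb L$ be the matrix with entries $t(x_i,x_j)/n$. As in~\cite{RBD}, write $t(x,y)=\langle\Phi_x,\Phi_y\rangle$ in a Hilbert space. Let $\Sigma=\E[\Phi_x\otimes\Phi_x]$ and let $\hat\Sigma$ be its empirical version. They have the same nonzero eigenvalues as $T$ and $\mb L$, respectively.

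Apply~\eqref{eq:rff} with $\eta=\sigma^{5l+3}$, and apply Hoeffding's inequality with the same accuracy to the $n$ empirical degrees. Also apply Markov's inequality to $\E\|\hat\Sigma-\Sigma\|_{\HS}^2\leq C\sigma^{-2l}/n$. With $\zeta=\sigma^{3l+3}$ and probability at least $1-C\sigma$, we get
\[
n\max_{i,j}|\hat L_{ij}-L_{ij}|\leq C\zeta,\qquad\|\hat\Sigma-\Sigma\|_{\HS}\leq\zeta.
\]
In particular $\|\hat{\mb L}-\mb L\|_{\HS}\leq C\zeta$.

The band corresponds to an interval of eigenvalues. Each of its endpoints is at least $e^{-3}\lambda_*$ and has probability density at most $C/\lambda_*$. Since $\mathrm{tr}\,T\leq C\sigma^{-l}$, at most $C\sigma^{-l}/\lambda_*$ eigenvalues of $T$ exceed $e^{-4}\lambda_*$. Both endpoints are thus at distance at least $\sigma^{l+1}$ from the spectrum of $T$, except with probability $C\sigma\lambda_*^{-2}\leq C\sigma^{4/5}$.

On these events, (F5) shows that $T$, $\mb L$ and $\hat{\mb L}$ have equally many eigenvalues in the band, and none within $\sigma^{l+1}/2$ of an endpoint. Let $\phi$ be the indicator of the interval, interpolated linearly on these two neighborhoods. The functions $\phi_1(s)=\phi(s)/s$ and $\phi_2(s)=\phi(s)/s^2$ have suprema and Lipschitz constants at most $C\sigma^{-l-2}$. We have
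\[
Q_\omega(x_i,x_j)=\langle\Phi_{x_i},\phi_1(\Sigma)\Phi_{x_j}\rangle,\qquad n\,\phi(\mb L)_{ij}=\langle\Phi_{x_i},\phi_1(\hat\Sigma)\Phi_{x_j}\rangle.
\]
By (F5), these differ by at most $C\sigma^{-2l-2}\zeta\leq C\sigma$. We also have $n\,\phi(\mb L)_{ij}=v_i^T\phi_2(\mb L)v_j$, where $v_i$ is the $i$th column of $\sqrt n\,\mb L$. These columns have norm at most $C\sigma^{-l}$, and they move by at most $C\zeta$ when $\mb L$ is replaced by $\hat{\mb L}$. This replacement therefore changes the entry by at most $C\sigma^{-3l-2}\zeta=C\sigma$. Since $\hat Q_{ij}=n\,\phi(\hat{\mb L})_{ij}$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:cluster}}

By enlarging $C$, we may assume that $\sigma$ is small and $B$ is large. Put $\epsilon=\|Q_\omega-Q_\omega^0\|_{\HS}^2/\omega_*^{l-1}$. The event that $\epsilon$ exceeds a small constant has probability at most $C\,\E\epsilon$, and we discard it. On its complement, Lemma~\ref{lm:link}, (F2) and~\eqref{eq:rank} show that $R_0=\rank Q_\omega$ satisfies $c\,\omega_*^{l-1}\leq R_0\leq CB\omega_*^{l-1}$.

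\emph{Step 1: the ideal affinity.}
Let $\varphi=\min\{1,|Q_\omega|/\sqrt{R_0}\}$ and $\varphi^0=\min\{1,|Q^0_\omega|/\sqrt{R_0}\}$. Then $\|\varphi-\varphi^0\|_{L^2(\nu\otimes\nu)}^2\leq C\epsilon$. Define
\[
A(x,x')=\int\varphi^0(x,y)\varphi^0(x',y)\,d\nu(y).
\]
This function takes values in $[0,1]$ and vanishes across clusters. If $r(x,x')$ is at most a small constant $r_2$, the two sets supplied by Lemma~\ref{lm:link} overlap in volume at least $c$. In that case $A(x,x')\geq c/B$.

Partition each $M_k$ into finitely many cells of positive volume and diameter at most $r_2/3$. Call two cells adjacent if their closures meet. The adjacency graph of each manifold is connected. Except with probability $Ce^{-cn}$, every cell contains at least $cn$ data points. Writing $A_{ij}=A(x_i,x_j)$ and $d_i=\frac1n\sum_jA_{ij}$, we then have $B^{-2}\leq c/B\leq d_i\leq1$. Moreover, for $v\in\R^n$ with cluster means $\bar v_k$,
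\[
\frac1n\sum_{i,j}A_{ij}(v_i-v_j)^2\geq\frac cB\sum_k\sum_{x_i\in M_k}(v_i-\bar v_k)^2.
\]
Indeed, pairs inside a cell control the deviations from the cell mean, and pairs in adjacent cells control the differences between cell means.

Thus the matrix $\mb N$ with entries $A_{ij}/(n\sqrt{d_id_j})$ has eigenvalue $1$ with multiplicity $K$, and its other eigenvalues are at most $1-c/B$. Its top eigenvectors are proportional to $(\sqrt{d_i}\,1_{M_k}(x_i))_i$. In the matrix $\mb U$ that they form, the row of a point of $M_k$ is a multiple of the $k$th coordinate vector and has norm at least $c/\sqrt{nB}$.

\emph{Step 2: the computed affinity.}
Let $\tilde A_{ij}=\frac1D\sum_{s\leq D}\varphi(x_i,x_s)\varphi(x_j,x_s)$. Given $x_i$ and $x_j$, the terms with $s\notin\{i,j\}$ are independent and lie in $[0,1]$. Their mean differs from $A_{ij}$ by at most the sum of the $L^2(\nu)$ norms of $(\varphi-\varphi^0)(x_i,\cdot)$ and $(\varphi-\varphi^0)(x_j,\cdot)$. Hence $\E[(\tilde A_{ij}-A_{ij})^2\mid\omega]\leq C(\epsilon+1/D)$. On the event of Lemma~\ref{lm:sample}, $|\hat A_{ij}-\tilde A_{ij}|\leq C\sigma$. The quantity
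\[
\Theta=\frac1{n^2}\sum_{i,j}(\hat A_{ij}-A_{ij})^2,
\]
restricted to the retained events, therefore has expectation at most $C(\E\epsilon+\sigma^2)$.

\emph{Step 3: the labels.}
Let $\hat N_{ij}=\hat A_{ij}/(n(\hat d_i\hat d_j)^{1/2})$. Its top eigenvectors $\hat{\mb U}$ are the singular vectors computed by BSC. We have $\frac1n\sum_i(\hat d_i-d_i)^2\leq\Theta$, and all degrees lie in $[B^{-2},1]$. It follows that $\|\hat{\mb N}-\mb N\|_{\HS}^2\leq CB^8\Theta$.

The Davis--Kahan theorem in the form of~\cite[Theorem~2]{YWS} provides an orthogonal matrix $\mb O$ for which $\|\hat{\mb U}\mb O-\mb U\|_{\HS}$ is at most $2^{3/2}\|\hat{\mb N}-\mb N\|_{\HS}$ divided by the gap of $\mb N$. Hence $\|\hat{\mb U}\mb O-\mb U\|_{\HS}^2\leq CB^{10}\Theta$. The normalized rows of $\hat{\mb U}\mb O$ thus have mean squared distance at most $CB^{11}\Theta$ from the coordinate vectors of their labels.

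By the triangle inequality, the same bound holds for the centers assigned by a constant-factor $K$-means solution. So all but a fraction $CB^{11}\Theta$ of the points are assigned a center within $1/2$ of their coordinate vector. If this fraction is below a small constant, every cluster contains such a point. The centers then correspond bijectively to the clusters, and all these points are labeled correctly. Otherwise the bound $CB^{11}\Theta$ on the error is trivial.

By Theorem~\ref{thm:band}, the expected error is at most
\[
CB^{11}\Big(\frac{\log\Omega}{\sqrt\Omega}+\sigma^{4/5}\Big)\leq C\Omega^{-2/5}\leq C(\log(1/\sigma))^{-1/5}. \qed
\]

\section{Proof of Theorem~\ref{thm:subspace}}

\emph{Step 1: the kernel.}
For unit vectors $x,y$ with $\tau=\langle x,y\rangle$, choose orthonormal $v_1,v_2$ such that $xx^T+yy^T=(1+\tau)v_1v_1^T+(1-\tau)v_2v_2^T$. The variables $z_i=\dist(v_i,L)^2\in[0,1]$ are exchangeable. Their law does not depend on $x,y$, and they differ with positive probability. Therefore
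\[
k(x,y)=\E\Big[e^{-(z_1+z_2)/\sigma^2}\cosh\frac{\tau(z_1-z_2)}{\sigma^2}\Big]=\sum_{s\text{ even}}c_s\tau^s,
\]
where $0<c_{s+2}\leq c_s/(\sigma^4(s+1)(s+2))$.

Let $h$ be a spherical harmonic of even degree $m$ on $M_j$, and let $z\in M_j$. For even $s$, the Funk--Hecke formula reads $\int\langle z,x\rangle^sh(x)\,d\nu_j(x)=\kappa_{s,m}h(z)$. Here $\kappa_{s,m}=0$ for $s<m$, and otherwise
\[
\kappa_{s,m}=\frac{s!}{2^s\,((s-m)/2)!\,(q/2)_{(s+m)/2}},
\]
where $(\cdot)_i$ is the rising factorial. Thus $\Lambda_m=\sum_sc_s\kappa_{s,m}$. This sequence decreases strictly, since $\kappa_{s,m+2}/\kappa_{s,m}=(s-m)/(s+m+q)$. Comparing the terms $(s+2,m+2)$ and $(s,m)$ gives $\Lambda_{m+2}\leq\sigma^{-4}(2m+q)^{-2}\Lambda_m$. With $\alpha=\min_kw_k$, we obtain $\Lambda_{m+2}\leq\alpha\Lambda_m/2$ for $m\geq m_0:=\sigma^{-2}\alpha^{-1/2}$.

\emph{Step 2: approximate eigenfunctions.}
Let $P_j$ be the projector onto $L_j$. For a unit vector $y$ with $P_jy\neq0$, put $z=P_jy/|P_jy|$. Then
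\[
\Big|\int k(y,x)h(x)\,d\nu_j(x)\Big|=\sum_{s\geq m}c_s\kappa_{s,m}|P_jy|^s\,|h(z)|\leq\Lambda_m|P_jy|^m|h(z)|.
\]
For $m>0$ the integral vanishes if $P_jy=0$.

Let $N_m\asymp(1+m)^{l-1}$ be the dimension of the harmonics of degree $m$. An orthonormal basis of them in $L^2(\nu_j)$ satisfies $\sum_hh(z)^2=N_m$. The functions $\tilde h=w_j^{-1/2}h\,1_{M_j}$ are orthonormal in $L^2(\nu)$, and $W\tilde h=w_j\Lambda_m\tilde h$ on $M_j$. Consequently
\[
\sum_h\|W\tilde h-w_j\Lambda_m\tilde h\|^2\leq w_j\Lambda_m^2N_m\epsilon_m,\qquad\epsilon_m:=\max_{j\neq k}\int|P_jy|^{2m}\,d\nu_k(y).
\]
If $\theta>0$ is the largest principal angle between $L_j$ and $L_k$, then $|P_jy|^2\leq1-y_1^2\sin^2\theta$ on $M_k$ for a suitable coordinate $y_1$. Hence $\epsilon_m\leq Cm^{-1/2}$.

We have $\alpha\leq w_j\leq1-\alpha$. For $m\geq m_0$, the number $w_j\Lambda_m$ is therefore at distance at least $\alpha\Lambda_m/2$ from the complement of $(\Lambda_{m+2},\Lambda_m]$. The spectral theorem gives
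\begin{equation}\label{eq:contain}
\|(I-Q_m)Q_m^0\|_{\HS}^2\leq4\alpha^{-2}N_m\epsilon_m.
\end{equation}

\emph{Step 3: counting.}
Since $W$ is positive semidefinite, convexity gives $\langle v,Wv\rangle\leq\sum_kw_k^{-1}\langle1_{M_k}v,W1_{M_k}v\rangle$. The quadratic form on the right has nonzero eigenvalues $\Lambda_m$ with multiplicities $KN_m$. By the min--max principle,
\[
\sum_{m\leq N}\rank Q_m\leq\sum_{m\leq N}KN_m=\sum_{m\leq N}\rank Q_m^0,
\]
where the sums run over even $m$. Summing~\eqref{eq:rank} and using~\eqref{eq:contain}, we get
\[
\sum_{m\leq N}\|Q_m-Q_m^0\|_{\HS}^2\leq2K\sum_{m<m_0}N_m+\frac8{\alpha^2}\sum_{m_0\leq m\leq N}N_m\epsilon_m\leq CN^{l-1/2}.
\]
Finally, $\sum_{m\leq N}\|Q_m^0\|_{\HS}^2=K\sum_{m\leq N}N_m\geq cN^l$, which proves the theorem. \qed

\end{document}
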